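# Perfect maps and attitudes toward risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus and Grove showed that the conditional additive independencies of a utility function are exactly the separations of an undirected graph, its perfect map. This graph depends on the agent's attitude toward risk as well as on its ranking of sure outcomes. We ask how the perfect maps of agents with the same ranking can differ.

For smooth monotone rankings over continuous attributes, we classify the ways in which the independencies of different agents can involve a common variable. There are three: an exponential form, a linear-fractional form, and the cross-ratio of four groups of attributes. For analytic utilities we also determine, in every graph, exactly which edges a change of attitude can remove. Unless the graph is a join, or has adjacent twins whose neighborhood is covered by two cliques, every change of attitude destroys every independence.

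## 1 Introduction

Graphs have become a standard way to describe the structure of a utility function. The basic result is that of Bacchus and Grove [BG95]: conditional additive independence (CA-independence) always has a perfect map, and the utility is a sum of terms over the cliques of this map. Later work developed elicitation procedures [GP04] and graphs for weaker kinds of independence [EW08].

A utility function, however, records two things: a ranking of sure outcomes and an attitude toward risk. An increasing transformation preserves the first and changes the second. What does it do to the graph? There are two reasons to want to know.

- Comparisons of sure outcomes are usually easier to obtain than comparisons of lotteries. One would like to know whether they single out a sparse graph, or are consistent with several unrelated ones.

- Utilities are often constructed by assessing a value function and then a risk attitude over value [KR76, DS82]. One would like to know when the second step can create an independence.

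It certainly can sometimes. The utility $(x_1+x_2)x_3$ has edges $13$ and $23$, while its logarithm has only the edge $12$. There are more surprising examples. We will see a ranking on $n$ variables for which each of the $\binom n2$ pairs is independent under its own risk attitude.

After the preliminaries in Section 2, we prove two main results in Section 3. The first, Theorem 3.6, shows that independencies of different attitudes can overlap in only three ways. The second, Theorem 3.10, characterizes the edges of an arbitrary graph that a change of attitude can remove. For a graph that is not a join, it also gives the exact maximum number of other attitudes that have any independence.

Several earlier results are close to parts of this. Debreu [Deb60] and Gorman [Gor68] study additive and separable representations of a ranking, and their uniqueness. Keeney and Raiffa [KR76, Chapter 6] obtain exponential transformations by combining an additive value function with utility independence. The differential test for a single pair of variables is in Scheffé [Sch59], and Abbas [Abb11] interprets the underlying formula in terms of risk aversion. Two overlapping independencies among three variables lead to a functional equation of the kind solved by Lundberg [Lun77], so we claim no novelty for the individual transformations that appear. Our subject is how they fit together on an arbitrary graph. For Boolean variables and pairwise terms, Kaznatcheev, Cohen and Jeavons [KCJ20] find a unique minimal graph among functions that agree on comparisons of neighboring states.

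Section 4 describes what our results leave open.

## 2 Preliminaries

**Notation:** The variables are $V=\{1,\dots,n\}$, with $n\ge2$. Variable $i$ takes values $x_i$ in an open real interval, and the state space $S$ is the product of these intervals. For $X\subseteq V$, we write $f(X)$ for a function of the variables in $X$. Subscripts on $u,v,t,D$ denote partial derivatives. Smooth means infinitely differentiable, and lotteries have finite support.

**Definition 2.1:** Let $X,Y,Z$ partition $V$. Then $X$ and $Y$ are *CA-independent given $Z$* if, whenever $Z$ is held fixed, lotteries with the same marginal on $X$ and the same marginal on $Y$ have the same expected utility. ∎

**Proposition 2.2 [BG95]:** *This independence holds for $u$ iff $u=f(X,Z)+g(Z,Y)$ for some $f,g$. There is a graph $G_u$ on $V$ such that it holds iff $Z$ separates $X$ from $Y$ in $G_u$.*

The graph $G_u$ is the *perfect map* of $u$. It lacks the edge $ij$ exactly when $u=f(V-i)+g(V-j)$. For smooth $u$ this means $u_{ij}\equiv0$. A complete perfect map means that there are no nontrivial CA-independencies.

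We fix a ranking of $S$, represented by a smooth function $v$ whose first partial derivatives never vanish. The agents with this ranking have utilities $\phi\circ v$, where $\phi$ is strictly increasing. Since $G_u=G_{-u}$, it is convenient to ignore signs.

**Definition 2.3:** An *attitude* is a function $\phi\circ v$, where $\phi$ is strictly monotone on $v(S)$. Affinely related attitudes are identified. An *index* is a function $h\circ v$, where $h$ is smooth and $h'$ never vanishes. ∎

Any index can take the place of $v$, and we will change index freely. No regularity of attitudes needs to be assumed.

**Proposition 2.4:** *The perfect map of $\phi\circ v$ lacks the edge $ij$ iff $\phi$ is smooth, $\phi'$ never vanishes, and*

$$v_{ij}=a(v)\,v_iv_j,\qquad\text{where } a=-\phi''/\phi'. \tag{1}$$

**Proof:** Suppose the edge is absent. Choose a state and freeze the variables other than $i,j$, so that $\phi\circ v=f(x_i)+g(x_j)$ with $f,g$ monotone. Near this state, the equation $v=\theta$ defines a smooth function $x_j=\gamma(\theta,x_i)$ with $\partial\gamma/\partial x_i\ne0$. Thus

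$$\phi(\theta)=f(x_i)+g(\gamma(\theta,x_i)).$$

Average over $x_i$ against a smooth density of small support, and use $\gamma$ as the variable of integration in the second term. All dependence on $\theta$ is then in a smooth kernel, so $\phi$ is smooth.

For smooth $\phi$, absence of the edge is equivalent to

$$\phi''(v)v_iv_j+\phi'(v)v_{ij}=0. \tag{2}$$

By (2), the function $\phi'(v)$ satisfies a homogeneous linear differential equation along every segment in $S$. It therefore vanishes everywhere or nowhere. Strict monotonicity excludes the first case, and (1) follows. The converse is immediate from (2). ∎

We call $a$ the *coefficient* of the attitude with respect to $v$. It is the Arrow–Pratt measure of risk aversion over value [Pra64], and it determines the attitude. By (1), a given edge is missing from the map of at most one attitude. We can therefore record all the maps in a single object.

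**Definition 2.5:** The pair $ij$ has *color* $u$ if it is not an edge of $G_u$. The *color graph* $\Gamma$ consists of all colored pairs. For a colored pair we write $\phi_{ij}\circ v$ for its color and $a_{ij}$ for its coefficient. ∎

**Example 2.6:** Let $v=(x_1+x_2)x_3$ on the positive orthant, where $x_1,x_2$ are two sources of income and $x_3$ is health. The pair $12$ has color $v$, and the pairs $13$ and $23$ have color $\log v$. Every other attitude has a complete map. ∎

Continuous domains are essential to what follows. On finite domains, take an additive utility without ties and add $\varepsilon\sum_{ij\in E}x_ix_j$. For small $\varepsilon>0$ the ranking is unchanged, while the perfect map has any desired edge set $E$.

## 3 Changing the Attitude toward Risk

Our starting point is that two overlapping independencies of different agents force a third.

**Lemma 3.1:** *Suppose that $ij$ and $ik$ have different colors. Then $jk$ is colored, and $\phi'_{jk}$ is a nonzero constant multiple of $a_{ij}-a_{ik}$.*

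**Proof:** Write $a=a_{ij}$ and $b=a_{ik}$. Differentiating the two instances of (1) gives

$$(a'+ab)v_iv_jv_k+a\,v_iv_{jk}=v_{ijk}=(b'+ab)v_iv_jv_k+b\,v_iv_{jk}.$$

Hence $\delta=a-b$ satisfies $\delta'(v)v_jv_k+\delta(v)v_{jk}=0$. This is (2) for the pair $jk$, with $\phi'=\delta$. As $\delta$ is not identically zero, it vanishes nowhere. ∎

In particular, every triangle of $\Gamma$ satisfies

$$(a_{ij}-a_{ik})'=-a_{jk}(a_{ij}-a_{ik}). \tag{3}$$

Two vertices of a graph are *twins* if they are adjacent and have the same other neighbors. A graph is a *join* if its vertices split into two nonempty parts with every edge between the parts present. Equivalently, its complement is disconnected.

**Lemma 3.2:** *Suppose that $i$ and $j$ are connected by a path of color $u$, and that $ij$ has a different color. Then this color is $e^{\alpha u}$ for some $\alpha\ne0$, and $i,j$ are twins in $G_u$.*

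**Proof:** Use $u$ as the index. Its coefficient is $0$, and that of $e^{\alpha u}$ is $-\alpha$. Lemma 3.1 gives two facts about any distinct $p,q,k$.

(a) If $pk$ and $qk$ have color $u$ and $pq$ has another color, then $a_{pq}$ is a nonzero constant.

(b) If $a_{pq}$ is a nonzero constant, then $pk$ has color $u$ iff $qk$ does. Thus $p,q$ are twins in $G_u$.

Let $i=k_0,k_1,\dots,k_m=j$ be a shortest path of color $u$. No pair $jk_r$ with $r\le m-2$ has color $u$. Starting from $jk_0$, Lemma 3.1 shows successively that all these pairs are colored. By (a) and (b), $j$ and $k_{m-2}$ are twins. If $m\ge3$, then $jk_{m-3}$ has color $u$, a contradiction. So $m=2$, and (a) and (b) give the result. ∎

**Corollary 3.3:** *At most one attitude has a perfect map that is not a join.*

**Proof:** Suppose $G_u$ is not a join. By Lemma 3.2, every pair of another color lies within a class of twins of $G_u$. There are at least two classes, counting singletons, since $G_u$ is not complete. Every other map is therefore a join. ∎

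A graph with fewer than $n-1$ edges, or with all degrees below $n/2$, is not a join. So two agents with maps this sparse who agree on sure outcomes must agree on all lotteries.

Lemma 3.2 might suggest that only exponentials and logarithms of a single attitude can occur. The next two examples show otherwise. In each we restrict to a box on which the displayed factors and the first derivatives of $t$ do not vanish.

**Example 3.4:** For distinct constants $c_1,\dots,c_n$, let $t=\sum_k c_kx_k/\sum_k x_k$. Then

$$\frac{t-c_i}{t-c_j}=\frac{\sum_k(c_k-c_i)x_k}{\sum_k(c_k-c_j)x_k}.$$

The numerator omits $x_i$ and the denominator omits $x_j$. So the logarithm of the absolute value is the color of $ij$. There are $\binom n2$ different colors, the most that Proposition 2.4 allows. ∎

**Example 3.5:** Let $\xi_1,\dots,\xi_4$ be four variables, and put $[rs]=\xi_r-\xi_s$. Their cross-ratio $t$ satisfies

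$$t=\frac{[13][24]}{[14][23]},\qquad t-1=\frac{[12][34]}{[14][23]},\qquad \frac{t}{t-1}=\frac{[13][24]}{[12][34]}. \tag{4}$$

Taking logarithms gives three attitudes whose perfect maps are the three 4-cycles. When $0<t<1$ is a probability, these are the log-probabilities of success and of failure, and the log-odds. ∎

Our first main result says that there are no further kinds of example. Write $\mathbb P=\mathbb R\cup\{\infty\}$. For points of $\mathbb P$, the bracket $[rs]$ means the determinant of homogeneous coordinates.

**Theorem 3.6:** *Let $C$ be a connected component of $\Gamma$ with at least two colors, and let $Z=V-C$. Then one of the following holds.*

**Exponential form.** *The pairs of one color $u$ connect $C$. Every other colored pair in $C$ consists of twins of $G_u$ and has a color of the form $e^{\alpha u}$.*

**Linear-fractional form.** *There are a partition $V_1,\dots,V_m$ of $C$ with $m\ge3$, distinct reals $c_1,\dots,c_m$, and an index $t$ omitting these values, such that*

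$$t=\frac{\sum_r c_rW_r(V_r,Z)}{\sum_r W_r(V_r,Z)}$$

*for smooth functions $W_r$. Every pair between $V_r$ and $V_s$ has color $\log|(t-c_r)/(t-c_s)|$. A pair $ij$ within $V_r$ is colored iff $\partial_i\partial_jW_r\equiv0$, and its color is then $1/(t-c_r)$.*

**Cross-ratio form.** *There are a partition $V_1,\dots,V_4$ of $C$ and functions $\xi_r(V_r,Z)$ into $\mathbb P$, distinct at every state, whose cross-ratio $t$ is an index. Pairs between different parts are colored as in Example 3.5. No pair within a part is colored.*

**Proof:** Call a triangle *rainbow* if it has three different colors. Suppose first that $C$ has none. We adapt the familiar fact, a consequence of Gallai's work [Gal67], that a complete graph colored in this way has a monochromatic spanning tree.

Choose a largest set $L\subseteq C$ connected by pairs of a single color $u$. If $L\ne C$, some pair $ki$ with $k\notin L$ and $i\in L$ has a color $w\ne u$. Whenever $ij$ has color $u$, the pair $kj$ is colored by Lemma 3.1. Its color is not $u$, so it must be $w$. Continuing in this way, $k$ is joined to all of $L$ in color $w$, contrary to maximality. Hence $L=C$, and Lemma 3.2 gives the exponential form.

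From now on, let $123$ be a rainbow triangle.

**The first triangle.** Take the color of $12$ as the index $v$, so that $a_{12}=0$. Whenever $1k$ and $2k$ are colored, (3) gives a constant $\alpha_k$ with

$$a_{2k}-a_{1k}=\alpha_k,\qquad a_{1k}'=-a_{1k}(a_{1k}+\alpha_k). \tag{5}$$

Since $\alpha_3\neq0$, we can rescale $v$ so that $\alpha_3=1$. Put $t=e^v$.

For $c,d\in\mathbb P-t(S)$, define attitudes

$$\langle c,d\rangle=\log\left|\frac{t-c}{t-d}\right|\quad(c\ne d),\qquad \langle c,c\rangle=\frac1{t-c},$$

with $\langle c,\infty\rangle=\langle\infty,c\rangle=\log|t-c|$ and $\langle\infty,\infty\rangle=t$. These attitudes are unchanged if one Möbius transformation, with pole outside $t(S)$, is applied to all of $t,c,d$.

Put $p_c=1/(t-c)$ and $p_\infty=0$. With respect to $t$, the attitude $\langle c,d\rangle$ has coefficient $p_c+p_d$, and for $c\ne d$ it has derivative $p_c-p_d$. Lemma 3.1 therefore gives:

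> **(A)** If $ij$ has color $\langle c,d\rangle$ and $ik$ has color $\langle c,e\rangle$, with $d\ne e$, then $jk$ has color $\langle d,e\rangle$.

With respect to $v$, the solutions of $a'=-a(a+1)$ are $a=c/(t-c)$ for $c\in\mathbb P-t(S)$, where $c=\infty$ means $a=-1$. These are the coefficients of the attitudes $\langle\infty,c\rangle$. So (5) gives:

> **(B)** If $\alpha_k=1$, then $1k$ has color $\langle\infty,c\rangle$ for some $c$.

Thus $12$, $13$ and $23$ have colors $\langle\infty,0\rangle$, $\langle\infty,c\rangle$ and $\langle0,c\rangle$. The colors are distinct, so $c\ne0,\infty$.

**Extending the triangle.** Give $1,2,3$ the labels $\infty,0,c$. Extend this to a maximal set $L\subseteq C$ with labels $\ell_i\in\mathbb P-t(S)$ such that $ij$ has color $\langle\ell_i,\ell_j\rangle$ whenever $\ell_i\ne\ell_j$.

Let $k\notin L$. No pair $ki$ with $i\in L$ can have a color $\langle\ell_i,e\rangle$. If one did, (A) would give $kj$ the color $\langle\ell_j,e\rangle$ for every $j\in L$ with $\ell_j\notin\{\ell_i,e\}$. Such a $j$ exists. If $e\ne\ell_i$, applying (A) at $j$ gives the same conclusion for the vertices labeled $\ell_i$. We could then add $k$ to $L$ with label $e$.

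Now suppose that $k\notin L$ forms a colored pair with some $i\in L$. By the last paragraph and Lemma 3.1, it forms one with every vertex of $L$ whose label is not $\ell_i$. Repeating the argument from such a vertex, it forms one with every vertex of $L$.

With respect to $v$, both $a_{13}-a_{1k}$ and $a_{23}-a_{2k}$ are constant multiples of $\phi'_{3k}$. By (5) they differ by $1-\alpha_k$, which is nonzero by (B). So $\phi'_{3k}$ is constant, and $3k$ has the color of $12$. Any three vertices with distinct labels can play the roles of $1,2,3$, after a Möbius transformation that sends the first two labels to $\infty,0$ and makes $t$ positive. Hence:

> **(C)** If $k\notin L$ is adjacent to $L$ in $\Gamma$, and $i,j,l\in L$ have distinct labels, then $kl$ has the color of $ij$.

**Pairs within a part.** We need one more rule.

> **(D)** Let $c,d,e$ be distinct. Suppose $ki,kj$ have color $\langle c,d\rangle$ and $li,lj$ have color $\langle c,e\rangle$. If $ij$ is colored, its color is $\langle c,c\rangle$.

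To see this, use the index $t$. By Lemma 3.1, $a_{ij}-p_c-p_d$ is a constant multiple, possibly zero, of $p_c-p_d$. So is $a_{ij}-2p_c$. The latter is likewise a multiple of $p_c-p_e$. These two functions are linearly independent, so $a_{ij}=2p_c$.

**The case $L=C$.** The set $\mathbb P-t(S)$ is an arc with at least three points. It therefore contains a point that is not a label, and by sending this point to $\infty$ we make all labels finite. Let $V_r$ be the set of vertices with label $c_r$.

Put $q_i=1/(t-\ell_i)$. For $i,j\in C$,

$$\partial_j(q_it_i)=q_it_{ij}-q_i^2t_it_j.$$

If $\ell_i=\ell_j$, this is symmetric in $i,j$. Otherwise $t_{ij}=(q_i+q_j)t_it_j$, so it equals $q_iq_jt_it_j$ and is again symmetric. Since $S$ is a box, there is a smooth $D>0$ with $D_i=-q_it_iD$ for all $i\in C$. Direct differentiation gives

$$D_{ij}=0\quad(\ell_i\ne\ell_j),\qquad \partial_i(tD)=\ell_iD_i.$$

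The first equation implies $D=\sum_rW_r(V_r,Z)$. The second then implies $tD=\sum_rc_rW_r+h(Z)$. We remove $h$ by adding $h/(c_1-c_2)$ to $W_1$ and subtracting it from $W_2$.

By (D), the only possible color within $V_r$ is

$$\frac1{t-c_r}=\frac{\sum_sW_s}{\sum_{s\ne r}(c_s-c_r)W_s}.$$

Its mixed derivative within $V_r$ vanishes exactly when that of $W_r$ does. This is the linear-fractional form.

**The case $L\ne C$.** Let $V_4$ be the nonempty set of vertices outside $L$ that are adjacent to $L$ in $\Gamma$. There are exactly three labels, since otherwise (C) would give some pair two colors. Let $V_1,V_2,V_3$ be the label classes of $1,2,3$.

If $k\in V_4$ and $kl$ is colored, with $l\notin L$, then $kl$ differs in color from one of $k1,k2$. Lemma 3.1 puts $l$ in $V_4$. So the four parts exhaust $C$. Divide $t$ by $c$, making the labels $\infty,0,1$. By (C), the colors between parts are those of Example 3.5. By (D), a colored pair within a part would have both colors $\langle0,0\rangle$ and $\langle1,1\rangle$, so there is none.

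It remains to construct the $\xi_r$. Fix $Z$, and fix a reference value for each part. Assign to the reference values four distinct points whose cross-ratio is the reference value of $t$. For any other value of $V_r$, define $\xi_r$ so that the cross-ratio equals $t$ when only $V_r$ is moved from its reference value. This is possible, with distinct points, because $t\ne0,1$.

We show that the points are distinct and have cross-ratio $t$ at every state, by induction on the number of moved parts. Suppose $V_r$ and $V_s$ are both moved. Let $T$ be the one of $t$, $t-1$, $t/(t-1)$ for which $\log|T|$ is the color between these parts. Since $T$ has constant sign,

$$T=T^{(r)}T^{(s)}/T^{(r,s)},$$

where a superscript resets the indicated parts. The expression for $T$ in (4) omits $[rs]$. Each of its brackets is unchanged by one of the two resets, so it is nonzero by induction and satisfies the same identity. That expression therefore equals $T$. Finally, $t$ is finite and different from $0,1$, so the identity $[13][24]=[12][34]+[14][23]$ shows that $[rs]\neq0$ and that the cross-ratio is $t$. ∎

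All three forms occur, by Examples 2.6, 3.4 and 3.5. In the last two, the parts can have any sizes. In the linear-fractional form, the pattern within each part is also arbitrary: choose each $W_r$ to have the desired perfect map.

The theorem has a simple consequence when every pair is colored. If all pairs are independent for the *same* agent, the ranking is additive. The next result lets the agent depend on the pair.

**Corollary 3.7:** *Suppose that each pair of variables is CA-independent, given the rest, for some attitude. Then the ranking has an index of one of the forms*

$$\sum_r\beta_r\log\sum_{i\in V_r}f_i(x_i),\qquad \frac{\sum_ic_if_i(x_i)}{\sum_if_i(x_i)},$$

*where the $V_r$ partition $V$, or else $n=4$ and it has an index that is the cross-ratio of four functions $\xi_i(x_i)$.*

**Proof:** A single color gives an additive index, which is the first form with singleton parts. Otherwise apply Theorem 3.6 with $C=V$.

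In the exponential case, every edge of $G_u$ joins twins. So $G_u$ is a disjoint union of cliques $V_r$, and $u=\sum_rg_r(V_r)$. Two overlapping pairs in $V_r$ with different exponents would force the third pair to have color $u$, by Lemma 3.1. So $V_r$ has a single exponent $\alpha_r$, and $e^{\alpha_rg_r}$ is additive.

In the linear-fractional case every $W_r$ is additive. In the cross-ratio case every part is a singleton. ∎

The first of these forms is the nested structure that Uzawa [Uza62] found for production functions, from a different hypothesis.

We now start from a graph and ask what it tells us about the other agents. An *analytic utility* is a real-analytic function on an open box whose first partial derivatives never vanish. We use analyticity for one purpose: it provides a state at which $u_{ij}\ne0$ for all edges of $G_u$ simultaneously.

**Definition 3.8:** An edge of $G$ is *removable* if there is an analytic utility $u$ with $G_u=G$ such that some attitude with the same ranking lacks that edge. The graph is *rigid* if no edge is removable. An edge is *loose* if its ends are twins and their common neighbors can be partitioned into two cliques, possibly empty. ∎

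Thus $G$ is rigid iff, for every analytic utility with map $G$, all other attitudes have complete maps. To decide this we must consider disjoint colored pairs.

**Lemma 3.9:** *Let $u$ be an index with $u_{12}=au_1u_2$ and $u_{34}=bu_3u_4$, where $a\ne b$ are constants. Then*

$$u_{13}u_{24}+u_{14}u_{23}=0. \tag{6}$$

*If also $ab\ne0$, there is no state at which all four derivatives in (6) are nonzero.*

**Proof:** Let $\Pi$ be the left side of (6), and put

$$\Lambda=u_{13}u_2u_4+u_{14}u_2u_3+u_{23}u_1u_4+u_{24}u_1u_3.$$

Computing $u_{1234}$ from the two hypotheses gives $a\Pi+ab\Lambda=b\Pi+ab\Lambda$, which proves (6).

Suppose that $ab\ne0$ and that the four derivatives are nonzero near some state. There, define

$$\sigma=\frac{u_{13}}{u_{14}}=-\frac{u_{23}}{u_{24}},\qquad \tau=\frac{u_{13}}{u_{23}}=-\frac{u_{14}}{u_{24}}.$$

We have $u_{12k}=a(u_{1k}u_2+u_1u_{2k})$ and $u_{34k}=b(u_{3k}u_4+u_3u_{4k})$. Applying these to the appropriate expressions for $\sigma$ and $\tau$ gives

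$$\partial_1\log|\sigma|=2a\tau u_2,\qquad \partial_2\log|\sigma|=2au_1/\tau,\qquad \partial_3\log|\tau|=2b\sigma u_4. \tag{7}$$

Since $a\neq0$, the first two equations imply $\partial_2(\tau u_2)=\partial_1(u_1/\tau)$. Call this function $\Theta$. The third gives

$$\partial_3(\tau u_2)=u_{13}+2b\sigma u_4\tau u_2,\qquad \partial_3(u_1/\tau)=u_{23}-2b\sigma u_4u_1/\tau.$$

Apply $\partial_2$ to the first of these and $\partial_1$ to the second. Both results equal $\partial_3\Theta$. Since $b\ne0$,

$$\partial_2(\sigma u_4\cdot\tau u_2)+\partial_1(\sigma u_4\cdot u_1/\tau)=0.$$

Expand using (7) and $u_{14}=-\tau u_{24}$, and divide by $\sigma u_4$:

$$2\Theta+4au_1u_2=(u_2u_{14}+u_1u_{24})/u_4.$$

Interchanging $3$ and $4$ changes the signs of $\tau$ and $\Theta$, so also

$$-2\Theta+4au_1u_2=(u_2u_{13}+u_1u_{23})/u_3.$$

Adding gives $\Lambda=8a\,u_1u_2u_3u_4$. But $\Lambda$ is unchanged when the pairs $12$ and $34$ are interchanged. Hence $\Lambda=8b\,u_1u_2u_3u_4$ as well, contradicting $a\ne b$. ∎

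An *induced matching* is a set of disjoint edges with no edge of the graph between any two of them.

**Theorem 3.10:** *Let $G$ be any graph on $V$.*

*(a) An edge is removable iff it is loose or its ends lie in different components of the complement of $G$. In particular, $G$ is rigid iff it is not a join and has no loose edge.*

*(b) Suppose $G$ is not a join. Over all analytic utilities $u$ with $G_u=G$, the maximum number of other attitudes with incomplete maps equals the size of a largest induced matching of loose edges.*

**Proof:** Let $u$ be analytic with $G_u=G$. Use $u$ as the index, and choose a state at which $u_{ij}\ne0$ for every edge.

Suppose that an edge $ij$ is colored and that its ends lie in one component of the complement. By Lemma 3.2, they are twins and $a_{ij}$ is a nonzero constant. Partition their common neighbors $k$ according to the sign of $u_{ik}/u_{jk}$ at the chosen state. If two such neighbors $k,l$ are nonadjacent, then (6), with $b=0$, gives

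$$u_{ik}/u_{jk}=-u_{il}/u_{jl}.$$

Both sign classes are therefore cliques, and $ij$ is loose. This proves necessity in (a).

Now suppose that $G$ is not a join. For each other attitude with an incomplete map, choose one pair of that color. These pairs are loose edges of $G$, with distinct nonzero constant coefficients. Two of them cannot overlap. If they were $ij$ and $ik$, Lemma 3.1 would make $jk$ a non-edge of $G$, although $j$ is a twin of $i$. If there were an edge between two of them, all four such edges would be present, since both pairs are twins. This contradicts Lemma 3.9. So the chosen edges form an induced matching, which proves the upper bound in (b).

For the constructions, put

$$F_R=\sum_{k\in R}x_k+\sum_{kl\in E(G),\ k,l\in R}x_kx_l\qquad(R\subseteq V).$$

If $G$ is the join of parts $A$ and $B$, take $u=F_AF_B$ on the positive orthant. Its map is $G$, and the map of $\log u$ has no edge between $A$ and $B$. So every edge between components of the complement is removable.

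Finally, let $i_1j_1,\dots,i_mj_m$ be an induced matching of loose edges in any graph $G$, and let $R$ be the set of remaining vertices. Partition the common neighbors of $i_r,j_r$ into cliques $A_r,B_r\subseteq R$. Set

$$P_r=x_{i_r}+x_{j_r}+\sum_{k\in A_r}x_k,\qquad Q_r=x_{i_r}-x_{j_r}+\sum_{k\in B_r}x_k,$$

$$u=F_R+\sum_{r=1}^m\frac1r\,(\log P_r+\log Q_r).$$

Each first derivative of $u$ is a nonzero rational function. We can thus choose a box on which none vanishes and all $P_r,Q_r$ are positive.

Every monomial or logarithm in $u$ involves only a clique of $G$, so mixed derivatives vanish on non-edges. They do not vanish identically on edges. For $i_rj_r$ the derivative is $(Q_r^{-2}-P_r^{-2})/r$. For an edge from this pair to $R$ it is a nonzero multiple of $P_r^{-2}$ or $Q_r^{-2}$. For an edge within $R$ it is $1$ plus a function homogeneous of degree $-2$. Hence $G_u=G$.

The attitude $e^{ru}$ is $P_rQ_r$ times a function involving neither $i_r$ nor $j_r$, and $\partial_{i_r}\partial_{j_r}(P_rQ_r)=0$. Its map therefore lacks $i_rj_r$. This attains the bound in (b), and the case $m=1$ completes (a). ∎

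For example, every connected triangle-free graph that is not complete bipartite is rigid. This includes all trees other than stars, all cycles of length at least five, and all rectangular grids with both sides at least three.

### 3.1 Elicitation

Suppose that we have assessed a smooth value function $v$ using sure outcomes only. By Proposition 2.4, the pair $ij$ is colored exactly when $v_{ij}/(v_iv_j)$ is a function of $v$. That function is the risk aversion of the one agent for whom the pair is independent. A priori, different pairs might point to different agents, and Example 3.4 shows that they can all do so.

Corollary 3.3 removes this ambiguity under a qualitative assumption. If we know only that the agent's map is not a join, its ranking determines both the map and its preferences over lotteries. We need not know the location of any missing edge.

The same results limit the reuse of a model. If an analytic utility has a rigid map, any nonaffine adjustment for risk makes the map complete. This need not make computation hard, since an exponential adjustment turns the clique sum into a product. But whatever structure remains is invisible to CA-independence.

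## 4 Conclusions and Future Work

Although CA-independence is defined through lotteries, a smooth monotone ranking of sure outcomes leaves little freedom in the perfect map. At most one attitude has a map that is not a join, and independencies of different attitudes overlap only in the three forms of Theorem 3.6.

We have not listed every possible color graph. Theorem 3.6 treats one component at a time, and different components can have different colors. For instance, the color graph of $(x_1+x_2+x_3)(x_1-x_2+x_4)$ consists of the differently colored pairs $12$ and $34$. We do not know all the relations that can hold between attitudes that never occur in the same component. Within the exponential form, Theorem 3.10 determines which edges can be removed and by how many attitudes, but not which sets of edges a single attitude can remove together.

Two extensions seem worthwhile. One is to replace smoothness in Theorem 3.6 by continuity and strict monotonicity, where the methods of [Lun77] may help. The other is to ask the same question for the generalized additive independence of [BG95]. Its answer must be different, because the square of a positive additive utility has a complete perfect map and is still a sum of terms in two variables each.

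## References

[Abb11] A. E. Abbas. Decomposing the cross derivatives of a multiattribute utility function into risk attitude and value. *Decision Analysis*, 8(2):103–116, 2011.

[BG95] F. Bacchus and A. Grove. Graphical models for preference and utility. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, pages 3–10, 1995. arXiv:1302.4928.

[Deb60] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*, pages 16–26. Stanford University Press, 1960.

[DS82] J. S. Dyer and R. K. Sarin. Relative risk aversion. *Management Science*, 28(8):875–886, 1982.

[EW08] Y. Engel and M. P. Wellman. CUI networks: A graphical representation for conditional utility independence. *Journal of Artificial Intelligence Research*, 31:83–112, 2008.

[Gal67] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

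[Gor68] W. M. Gorman. The structure of utility functions. *Review of Economic Studies*, 35:367–390, 1968.

[GP04] C. Gonzales and P. Perny. GAI networks for utility elicitation. In *Proc. 9th International Conference on Principles of Knowledge Representation and Reasoning*, 2004.

[KCJ20] A. Kaznatcheev, D. A. Cohen, and P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69, 2020. arXiv:1907.01218.

[KR76] R. L. Keeney and H. Raiffa. *Decisions with Multiple Objectives: Preferences and Value Tradeoffs*. Wiley, 1976.

[Lun77] A. Lundberg. On the functional equation $f(\lambda(x)+g(y))=\mu(x)+h(x+y)$. *Aequationes Mathematicae*, 16:21–30, 1977.

[Pra64] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

[Sch59] H. Scheffé. *The Analysis of Variance*. Wiley, 1959.

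[Uza62] H. Uzawa. Production functions with constant elasticities of substitution. *Review of Economic Studies*, 29(4):291–299, 1962.
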